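# A Kraft Inequality for Truthful Budget Feasible Bandit Mechanisms with Different Task Deadlines

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Biswas, Jain, Mandal and Narahari designed a truthful budget feasible multi-armed bandit (MAB) mechanism for tasks that all occupy a worker for $\tau$ steps. It competes with buying at the $(\tau+1)$-st best quality-to-cost ratio. They left open the case of different deadlines.

We study $K$ workers and deadlines $\tau_1<\dots<\tau_m=D$, each with its own share of a budget $B$. Costs lie in a fixed positive interval, and tasks must be assigned on arrival, with at most $D$ exceptions. Deadline $\tau_j$ is measured against the $(r_j+1)$-st best ratio, where $r_1\le\dots\le r_m<K$. Put $\tau_0=0$ and
$$\kappa=\sum_{j=1}^m\frac{\tau_j-\tau_{j-1}}{r_j}.$$
If $\kappa>1$, every truthful, individually rational, budget feasible mechanism has worst-case regret $\Omega(B)$, even with randomization and known qualities. If $\kappa\le1/9$ and $r_1\ge C\ln r_m$ for an absolute constant $C$, there is a deterministic such mechanism, truthful at every step, with regret $O(B^{2/3}(K\ln(KB))^{1/3}+mK)$. Consequently, for deadlines $1,\dots,D$ and ranks $r_d=\alpha d$, the least $\alpha$ that permits sublinear regret is $\Theta(\log D)$. The construction uses the Lovász Local Lemma and is not shown to be computationally efficient.

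**Keywords:** Multi-Armed Bandits; Mechanism Design; Crowdsourcing; Deadlines; Hat Guessing

## 1. INTRODUCTION

A requester on a crowdsourcing platform often runs several kinds of work at once. A label comes back in a minute, while a program keeps its author busy for a week. All of this work draws on one crowd, so a worker hired for a long task is lost to the short tasks posted in the meantime. The requester must also learn the workers' qualities, elicit their costs, and stay within budget.

Biswas et al. [8] studied this problem with a common deadline $\tau$. One task is posted per step, so $\tau$ workers take turns and the next best worker sets their price. The authors observed that their method does not readily extend to unequal deadlines, and listed that extension as an open question.

Two natural extensions are unsatisfactory. Giving each task to the best available worker is not monotone, since a low bid may win one long task and forfeit many short ones. Treating every task as if it had the longest deadline $D$ is truthful, but then the $(D+1)$-st best worker prices even the one-step tasks. We ask how much better a truthful mechanism can do.

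The answer resembles Kraft's inequality for prefix codes. A task priced by the $(r+1)$-st best worker uses up a $1/r$ share of the market, and the shares of overlapping tasks must fit together.

### 1.1 Our Contributions

Our results concern the model of Section 3, in which each deadline has its own budget, costs are bounded away from zero, and at most $D$ tasks may be skipped.

- **A lower bound.** If $\kappa>1$, worst-case regret is linear in $B$ (Theorem 4). This holds even for randomized mechanisms that know the qualities and are truthful only for expected total utility. In particular, the direct extension $r_j=\tau_j$ of the benchmark in [8] is unattainable as soon as there are two deadlines.

- **A mechanism.** If $\kappa\le1/9$ and $r_1\ge C\ln r_m$, we obtain the regret bound of [8] plus $O(mK)$ (Theorem 2). The mechanism is deterministic, sees each deadline only on arrival, and is truthful at each step for every realization of the outcomes.

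- **Tightness.** For deadlines $1,\dots,D$, inflating the ranks by a factor $\Theta(\log D)$ is necessary and sufficient. For widely separated deadlines and large enough $r_1/\ln r_m$, the threshold $\kappa=1$ is asymptotically exact (Corollary 5).

The main technical step is Theorem 1. It constructs many deterministic auctions, priced at different ranks, whose winners are disjoint at *every* bid profile.

## 2. RELATED WORK

The closest work is [8]. We take from it the model, the per-step notion of truthfulness, the exploration phase and the form of the prices. Babaioff et al. [4] and Devanur and Kakade [11] proved $T^{2/3}$ regret lower bounds for classes of deterministic truthful MAB mechanisms, and Babaioff et al. [3] showed how randomization avoids the welfare bound. Chen et al. [9] recently studied contextual procurement with learning. In [3, 4, 9, 11] a selected agent remains available. Our question is which benchmarks permit sublinear regret at all, and we do not optimize the $B^{2/3}$ term.

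Bhat et al. [7] treat deadlines as completion constraints on divisible jobs. Basu et al. [5] study arms with different blocking times, without incentives or budgets. We know of no earlier characterization of the prices attainable when tasks block workers for different lengths of time.

Our lower bound uses the equal-revenue prior, as in Goldberg et al. [12]. The appearance of $\sum1/r$ is related to the familiar decomposition of position auctions into multi-unit auctions (see [10]). That decomposition gives lotteries that are feasible in expectation. It does not give a deterministic assignment that is truthful task by task.

Aggarwal et al. [1] connected the derandomization of auctions with hat guessing. Ben-Zwi et al. [6] continued this line for digital goods, using the Local Lemma. We borrow that viewpoint. Their aim is to preserve total revenue approximately, whereas we need exactly one worker per task and no collision between auctions. The staged release of workers in Section 4.4 is designed for this purpose.

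## 3. THE MODEL

There are $K$ workers. Worker $i$ has an unknown quality $q_i\in[0,1]$ and a private cost $c_i\in[\underline c,\bar c]$ per task, where $0<\underline c<\bar c$. He submits one bid $\hat c_i\in[\underline c,\bar c]$ at the start.

There are $m$ task types, with integer deadlines $1\le\tau_1<\dots<\tau_m=D$ and budgets $B_1,\dots,B_m$ summing to $B\ge2$. One task arrives at each step. The sequence of types is fixed in advance, contains every type infinitely often, and is revealed online.

A worker $i$ hired at step $t$ for a task of type $j$ is next available at step $t+\tau_j$. At that step the requester sees the outcome $s_{i,t}$. The outcomes are independent Bernoulli variables with means $q_i$. Only hired workers are paid, and the payment is charged to the budget of the task's type.

The mechanism may *close* a type at any moment, after which its tasks are discarded. Each task of an open type must go at once to one available worker, except that at most $D$ such tasks may be skipped in total. Some such obligation is needed, since a requester who can always wait is unaffected by deadlines. We use the allowance once, to wait for the outcomes of exploration.

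| Symbol | Description |
|---|---|
| $\tau_j,\ B_j,\ r_j$ | Deadline, budget and benchmark rank of type $j$ |
| $g_j$ | $\tau_j-\tau_{j-1}$, with $\tau_0=0$ |
| $\kappa$ | $\sum_j g_j/r_j$ |
| $\beta_k$ | $k$-th largest of the ratios $q_i/c_i$ |
| $S_r(\pi)$ | Set of the first $r$ workers in a ranking $\pi$ |

Table 1: Notation

A worker's utility at a step is his payment minus his cost if he is hired, and zero otherwise.

**Definition 1 (Truthful).** *A deterministic mechanism is* truthful *if bidding $c_i$ maximizes worker $i$'s utility at every step, for all other bids, type sequences and outcomes. A possibly randomized mechanism is* weakly truthful *if bidding $c_i$ maximizes his expected total utility, for all other bids and type sequences.*

A truthful mechanism is weakly truthful.

**Definition 2 (Individually Rational, Budget Feasible).** *A mechanism is* individually rational *if every hired worker is paid at least his bid. It is* budget feasible *if its payments for type $j$ never exceed $B_j$.*

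## 4. BUDGETED MAB MECHANISMS WITH DIFFERENT DEADLINES

### 4.1 The Benchmark

Fix integer ranks $1\le r_1\le\dots\le r_m<K$. The benchmark spends $B_j$ at the rate of $\beta_{r_j+1}$ successes per unit of money. Under truthful bidding, the expected regret is
$$\mathrm{Reg}=\sum_{j=1}^mB_j\beta_{r_j+1}-\mathbb E\sum_tq_{I_t},$$
where the last sum runs over the steps at which a worker $I_t$ is hired. For $m=1$ and $r_1=\tau_1$ this is the regret of [8], and $\kappa=1$.

Our mechanism applies under either of two conditions, where $C$ is a sufficiently large absolute constant.

**(A)** For some $\varepsilon\in(0,1)$, we have $\sum_j\tau_j/r_j\le1-\varepsilon$ and $r_1\ge C\varepsilon^{-12}\ln r_m$.

**(B)** We have $\kappa\le1/9$ and $r_1\ge C\ln r_m$.

Each condition implies $D\le r_m<K$.

### 4.2 Proposed Mechanism

Workers are numbered $1,\dots,K$, and inequalities between workers refer to these numbers. A *ranking* $\pi$ is an ordering of the workers. To *move* a worker is to change his position while keeping the relative order of the others.

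**Definition 3 (Blind, Stable).** *A function of the ranking is* $r$-blind *if it is unchanged whenever the first $r$ workers are permuted among themselves.*

*Let $b(\pi)$ be a set of workers, or a family of such sets, and call the workers in it its* members. *The function $b$ is* $r$-stable *if its members always lie in $S_r(\pi)$, and $b(\pi)$ is unchanged when a member moves to another of the first $r$ positions.*

An $r$-blind function whose members lie in $S_r(\pi)$ is $r$-stable. An $r$-blind function is also $r'$-blind for every $r'\le r$.

**Definition 4 (Crew).** *A* crew *of rank $r$ and size $h+1$ is an $r$-stable function $\pi\mapsto\{x_0<\dots<x_h\}$, together with $r$-blind* markers $z_1,\dots,z_h\in\{1,\dots,K\}$, *such that at every ranking*
$$x_0\le z_1\le x_1\le\dots\le z_h\le x_h. \tag{1}$$

Stability prevents a member from changing his own tasks. He may still change the other crews, and hence what they cost. The markers give an estimate of that cost which he cannot influence.

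**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let $w\ge2$ be an integer and $\varepsilon\in(0,1)$. Let $\rho_1\le\dots\le\rho_s\le K$ be positive integers, called requests, such that*
$$w\sum_{a=1}^s\frac1{\rho_a}\le1-\varepsilon,\qquad \rho_1\ge C_0w^2\varepsilon^{-10}\ln\rho_s .$$
*Then there are $s$ crews of size $w$ that are pairwise disjoint at every ranking. Crew $a$ has rank at most $\rho_a$, and equal requests receive equal ranks.*

The proof is in Section 4.4. To see the difficulty, suppose that the moves allowed to a crew's members never changed *any* crew. Fix one crew and move the members of all the others to the front, one at a time. Nothing changes, so the fixed crew has rank at least $sw$. Smaller ranks therefore require each crew to react to the bids of the other crews' members while ignoring its own.

**Pools.** We partition the types into *pools*. Each pool requests crews of size $w=h+1$, all with the same requested rank.

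Under (A), take $h=\lceil4/\varepsilon\rceil$. Type $j$ is a pool by itself and requests $\lceil\tau_j/h\rceil$ crews of rank $r_j$. If $\tau_j\ge h^2$, then $w\lceil\tau_j/h\rceil\le(1+1/h)^2\tau_j$. There are fewer than $h^2$ other types, and each has $w\lceil\tau_j/h\rceil\le2h^2$. For large $C$,
$$w\sum_a1/\rho_a\le(1+\varepsilon/4)^2(1-\varepsilon)+2h^4/r_1\le1-\varepsilon/4 .$$
Since $w\le6/\varepsilon$, Theorem 1 applies with $\varepsilon/4$ in place of $\varepsilon$.

Under (B), take $h=1$. The types with $2^\ell\le r_j<2^{\ell+1}$, if there are any, form a pool. Its largest deadline is $\sum_{j:\,r_j<2^{\ell+1}}g_j$, and it requests that many crews of rank $2^\ell$. Then
$$w\sum_a1/\rho_a\le2\sum_jg_j\sum_{\ell:\,2^\ell>r_j/2}2^{-\ell}\le8\kappa\le8/9 .$$
All requests lie between $r_1/2$ and $r_m$, so Theorem 1 applies with $\varepsilon=1/9$.

In both cases the pools have three properties.

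- The crews of a pool share a rank $R$, and $R\le r_j$ for each of its types $j$.
- The number of its crews, multiplied by $h$, is at least each of its deadlines.
- Either the pool has a single type or $h=1$.

**ALGORITHM 1: Budgeted MAB mechanism with different deadlines**

1. **Explore.** Set $n=\lceil(B/K)^{2/3}(\ln(KB))^{1/3}\rceil$ and $\Delta=\sqrt{\ln(KB)/(2n)}$. Hire the workers in round robin at price $\bar c$ until each has had $n$ tasks, closing any type whose remaining budget is below $\bar c$. Then skip $D$ steps. Let $B_j'$ be what remains of $B_j$.

2. **Rank.** Let $q_i^+$ be worker $i$'s empirical success rate plus $\Delta$. Renumber the workers, without using the bids, so that $q_1^+\le\dots\le q_K^+$. Let $\pi$ rank them by decreasing $q_i^+/\hat c_i$, breaking ties by number. Evaluate all crews and markers at $\pi$.

3. **Price.** In a pool of rank $R$, let $\lambda$ be the $(R+1)$-st largest value of $q_i^+/\hat c_i$. Put $p(i)=\min\{\bar c,\,q_i^+/\lambda\}$.

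4. **Exploit.** Each pool deals the tasks that it serves to its crews cyclically. Each crew groups its tasks into *rounds* of $h$, so all tasks in a round have the same type. Suppose an arriving task has open type $j$ and would be the $u$-th task in a round of crew $X$.
   - If booking the amount $p(z_u)$ would raise the total booked for type $j$ above $B_j'-K\bar c$, close type $j$ and discard the task.
   - Otherwise book $p(z_u)$. If $u<h$, hire $x_u$. If $u=h$, hire $x_0$ when the balance of $(X,j)$ is positive, and $x_h$ when it is not. Pay the hired worker $i$ the amount $p(i)$.

The *balance* of $(X,j)$ is the amount paid minus the amount booked, summed over the completed type-$j$ rounds of $X$.

### 4.3 Properties of the Proposed Mechanism

**Availability.** In exploration, a worker's tasks are at least $K>D$ steps apart. After the pause all workers are free and all outcomes are known. From then on a worker belongs to at most one crew, and he always has the same position in its rounds. If his pool has $\nu$ crews, his tasks are at least $\nu h$ steps apart. This is at least every deadline in the pool.

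**Truthfulness.** Fix the outcomes, the type sequence, a worker $i$ and the other bids. Exploration, the values $q^+$ and the numbering do not depend on bids. So it suffices to consider a later step $t$. Let the pool of its type have rank $R$, and call a bid of $i$ *inside* if it places him in $S_R(\pi)$. Only an inside bid can win task $t$.

Suppose that some inside bid wins it, through crew $X$. Changing to another inside bid moves $i$ within the first $R$ positions. The value $\lambda$ remains the $R$-th largest ratio among the other workers, and the pool's markers are unchanged by blindness. Hence the pool's prices, bookings, closing times and dealing order are unchanged. The crew $X$ is unchanged by stability, and therefore so are its balances and hires.

Thus either no bid wins task $t$, or exactly the inside bids win it, all at the same price $p^*=\min\{\bar c,q_i^+/\lambda\}$. Every inside bid is at most $p^*$, and every other bid is at least $p^*$. Bidding $c_i$ therefore maximizes utility at step $t$.

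**Individual rationality.** Exploration pays $\bar c$. Later hires have inside bids and receive $p^*$, which is at least the bid.

**Budget feasibility.** The price $p$ is nondecreasing in the worker's number and lies in $[0,\bar c]$. By (1), a round ending with $x_h$ changes the balance by
$$\sum_{u=1}^h\big(p(x_u)-p(z_u)\big)\in[0,\bar c].$$
A round ending with $x_0$ changes it by
$$\sum_{u=1}^h\big(p(x_{u-1})-p(z_u)\big)\in[-\bar c,0].$$
The hiring rule therefore keeps every balance in $[-\bar c,\bar c]$. In an unfinished round, the amount paid minus the amount booked lies in $[0,\bar c]$.

There are at most $K/2$ crews, so the amounts paid and booked for a type differ by at most $K\bar c$. The closing rule then keeps its exploitation payments within $B_j'$.

Each task costs at least $\underline c$, so every type eventually closes. At that time its exploitation payments $E_j$ satisfy
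$$E_j\ge B_j'-(2K+1)\bar c. \tag{2}$$
This also holds for a type closed during exploration, since then $B_j'<\bar c$.

### 4.4 Upper Bound Analysis

**Theorem 2.** *Under (A) or (B), Algorithm 1 is deterministic, truthful, individually rational and budget feasible. For all qualities, costs, budgets and type sequences,*
$$\mathrm{Reg}=O\big(B^{2/3}(K\ln(KB))^{1/3}+mK\big),$$
*where the hidden constant depends only on $\underline c$ and $\bar c$.*

We first prove Theorem 1. The plan is to reserve too many workers for the large ranks, and then release some of them each time we pass to a smaller rank.

Call a set of $w$ workers a *column*. A *batch* of length $N$ and rank $R$ is an $R$-stable function whose value is a set of $N$ disjoint columns. Batches are *disjoint* if they have no common member at any ranking.

To stay stable, a batch must choose what to release without seeing where its own members stand. The next lemma shows that enough of the released workers can nevertheless be near the front, at every ranking.

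We use the symmetric Local Lemma [2]. Consider finitely many events, each of probability at most $p$ and each mutually independent of all but at most $d$ of the others. If $ep(d+1)\le1$, then with positive probability none of them occurs.

**Lemma 3 (Release).** *Let $K\ge3$ and $1\le r\le K$. Consider disjoint $r$-blind batches of length $N$, whose ranks may differ. Let $0\le a<N$ be an integer, and let $\eta>0$ satisfy $\eta^2r\ge2(wN)^2\ln K$. Then each batch $b$ contains an $r$-blind batch $b'$ of length $N-a$ and the same rank, such that at every ranking at least $(a/N-\eta)r$ workers of $S_r(\pi)$ belong to none of the $b'$.*

**Proof:** Put $M=wN$. The *view* of $b$ at $\pi$ consists of

- the name of $b$ and the value $b(\pi)$;
- the set $Q$ of the first $r$ non-members, or all non-members if there are fewer;
- the order of the remaining non-members.

The view is unchanged when a member moves within the rank of $b$, because $b(\pi)$ and the order of the non-members are unchanged. It is also $r$-blind, because $b$ is $r$-blind and all non-members in $S_r(\pi)$ lie in $Q$.

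For each possible view, independently choose $a$ of its $N$ columns uniformly at random. Let $b'(\pi)$ be $b(\pi)$ without the columns chosen for its view. Whatever the choices, $b'$ is an $r$-blind batch of the same rank as $b$.

Group the rankings into *classes*, in which two rankings differ only in the order of their first $r$ workers. A class determines $S_r$ and all the views. Call the class *bad* if fewer than $(a/N-\eta)r$ workers of $S_r$ lie outside all the $b'$.

Each worker of $S_r$ lies outside them with probability at least $a/N$. Different batches use independent choices. If $b$ has $y_b$ members in $S_r$, it releases between $0$ and $y_b$ of them, and $\sum_by_b^2\le Mr$. Hoeffding's inequality gives
$$\mathbb P(\text{the class is bad})\le\exp(-2\eta^2r/M)\le K^{-4M}.$$

Next we count the classes that produce a given view. For each of the $M$ members, specify either that he is in $S_r$ or his exact position beyond $r$. There are at most $K^M$ possibilities. If $y$ members are in $S_r$, then exactly $|Q|-(r-y)\le M$ workers of $Q$ are outside $S_r$. List these in order, in at most $K^M$ ways. Together with the view, these data determine $S_r$ and the order of everyone else. So each view comes from at most $K^{2M}$ classes.

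Whether a class is bad depends on the choices for at most $K$ views. We may therefore take $d+1\le K^{2M+1}$. Since $eK^{-4M}K^{2M+1}\le e/K<1$, some set of choices leaves no class bad. ■

**Proof of Theorem 1:** *Levels.* Let $R_1=\rho_1$, and round every request below $(1+\varepsilon/4)R_1$ down to $R_1$. Let $R_2$ be the smallest remaining request, and repeat. This gives ranks $R_1<\dots<R_L$ with $R_{\ell+1}\ge(1+\varepsilon/4)R_\ell$. Let $n_\ell$ be the number of requests rounded to $R_\ell$, and put $\mu_\ell=wn_\ell/R_\ell$. Then
$$\sum_\ell\mu_\ell\le(1+\varepsilon/4)(1-\varepsilon)\le1-3\varepsilon/4 .$$

We may assume $K=R_L$. Otherwise, renumber the workers of $S_{R_L}(\pi)$ in increasing order and apply the construction to their induced ranking. All moves and permutations relevant to Definition 4 preserve this set. Note that $K\ge\rho_1>w\ge2$.

*Parameters.* Let $k_\ell$ be the largest power of two with
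$$k_\ell^4\le\frac{\varepsilon^2R_\ell}{8w^2\ln K}. \tag{3}$$
These numbers are nondecreasing, and
$$k_\ell>\tfrac12(C_0/8)^{1/4}\varepsilon^{-2}(1+\varepsilon/4)^{(\ell-1)/4}.$$
Since $\sum_{i\ge0}(1+\varepsilon/4)^{-i/4}\le20/\varepsilon$, a large $C_0$ ensures $\sum_{\ell\ge1}1/k_\ell\le\varepsilon/12$.

Set $k_0=N_0=W_0=1$, and define recursively
$$V_\ell=W_{\ell-1}-\mu_\ell-\frac2{k_\ell},\qquad N_\ell=\Big\lceil\frac{k_\ell}{V_\ell}\Big\rceil,\qquad W_\ell=\frac{k_\ell}{N_\ell}.$$
For $0<V_\ell\le1$ we have $V_\ell-1/k_\ell\le W_\ell\le V_\ell$. By induction, the recursion is well defined and
$$W_\ell\ge1-\sum_{i=1}^{\ell}\Big(\mu_i+\frac3{k_i}\Big)\ge\frac\varepsilon2,\qquad W_{\ell-1}-W_\ell\ge\mu_\ell+\frac2{k_\ell}. \tag{4}$$

*Construction.* We run stages $\ell=L,\dots,1$. Before stage $\ell$ we hold a family of disjoint $R_\ell$-blind batches of length $N_\ell$. Initially the family is empty. Each stage has three steps.

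**1. Release.** Apply Lemma 3 with
$$r=R_\ell,\qquad\eta=1/k_\ell,\qquad a=N_\ell-(k_\ell/k_{\ell-1})N_{\ell-1}.$$
Here $a$ is an integer and $a/N_\ell=1-W_\ell/W_{\ell-1}\in(0,1)$. The hypothesis on $\eta$ follows from (3) and $N_\ell\le2k_\ell/\varepsilon$.

Let $F$ be the set of workers of $S_{R_\ell}$ who are now in no batch. It is $R_\ell$-blind. By (4) and $W_{\ell-1}\le1$,
$$|F|\ge\Big(1-\frac{W_\ell}{W_{\ell-1}}-\frac1{k_\ell}\Big)R_\ell\ge\frac{(\mu_\ell+1/k_\ell)R_\ell}{W_{\ell-1}}. \tag{5}$$

**2. Split.** Sort the columns of each batch by their lowest-numbered workers. Cut them into $k_\ell/k_{\ell-1}$ consecutive groups of $N_{\ell-1}$ columns. Each group is determined by the value of its parent, and its members are members of the parent. It is therefore an $R_\ell$-blind batch with the parent's rank.

**3. Recruit.** We form $J=\lceil n_\ell/k_{\ell-1}\rceil$ new batches of length $N_{\ell-1}$ from $F$. Inequality (3) gives $wk_{\ell-1}\le R_\ell/k_\ell$, so the number of workers needed is
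$$wJN_{\ell-1}\le\frac{w(n_\ell+k_{\ell-1})}{W_{\ell-1}}\le\frac{(\mu_\ell+1/k_\ell)R_\ell}{W_{\ell-1}}.$$
By (5), $F$ is large enough. Take its $wJN_{\ell-1}$ lowest-numbered workers and cut them into $w$ equal consecutive strata, labelled $0,\dots,w-1$. The $i$-th column consists of the $i$-th worker of each stratum. Group consecutive columns into batches. These are $R_\ell$-blind and lie in $S_{R_\ell}$, so they have rank $R_\ell$.

For $1\le u\le w-1$, let $z_u$ be the first worker of stratum $u$. These markers are $R_\ell$-blind and satisfy (1) for every new column.

All batches now have length $N_{\ell-1}$ and are $R_\ell$-blind, so the next stage can begin.

A batch recruited at stage $\ell$ is eventually split into $\prod_{i=1}^{\ell-1}k_i/k_{i-1}=k_{\ell-1}$ batches of length one. Each has rank $R_\ell$. At every ranking its column is one of those formed at stage $\ell$, so it is a crew with that stage's markers. We obtain at least $n_\ell$ crews of rank $R_\ell$ for every $\ell$, all disjoint, and discard the surplus. ■

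**Proof of Theorem 2:** By Section 4.3, only the regret bound remains. The benchmark is at most $B/\underline c$. If every type closes during exploration, then $B\le(Kn+m)\bar c$ and the bound follows.

Otherwise each worker is sampled $n$ times, at steps that do not depend on outcomes. By Hoeffding's inequality, with probability at least $1-2/B$ all workers satisfy
$$q_i\le q_i^+\le q_i+2\Delta .$$
The complementary event contributes at most $2/\underline c$ to the regret.

On the good event, the pool of type $j$ has $\lambda\ge\beta_{R+1}\ge\beta_{r_j+1}$. So a worker $i$ hired for this type during exploitation satisfies
$$q_i\ge q_i^+-2\Delta\ge\beta_{r_j+1}\,p(i)-2\Delta .$$
At most $B/\underline c$ tasks are served. Summing over them and using (2) and $\beta_k\le1/\underline c$, we bound the regret on the good event by
$$\sum_j\beta_{r_j+1}(B_j-E_j)+\frac{2\Delta B}{\underline c}\le\frac{Kn\bar c+m(2K+1)\bar c+2\Delta B}{\underline c}.$$
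Substituting $n$ and $\Delta$ completes the proof. ■

### 4.5 Lower Bound Analysis

The hard sequence is a repeated countdown, such as a project produces when its tasks get shorter as a common due date approaches.

**Theorem 4.** *Suppose $\gamma=\kappa-1>0$, and put $\delta=\min\{1,\ \gamma/4,\ \bar c/\underline c-1\}$. Let $B_j=g_jB/D$ and let all qualities be $1$. There is a periodic type sequence on which every weakly truthful, individually rational, budget feasible mechanism has, for some cost vector,*
$$\mathrm{Reg}\ge\frac{\delta\gamma^2}{16D^2\underline c}\,B-\gamma .$$
*This holds even if the mechanism knows the qualities and the sequence.*

**Proof:** *The sequence.* Divide time into blocks of $D$ steps. When $d$ steps of a block remain, counting the current one, post the type $j$ with $\tau_{j-1}<d\le\tau_j$. A block then has $g_j$ tasks of type $j$. Each task occupies its worker at least until the block ends, so a worker serves at most one task per block.

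Put $T=B/(D\underline c)$. Each task costs at least $\underline c$, so at most $g_jT$ tasks of type $j$ are served. They are among the first $g_jT+D$ tasks of that type. Hence all hiring takes place in the first $\lceil T+D\rceil$ blocks, and no worker serves more than $T'=T+D+1$ tasks.

*The costs.* Put $\eta=\gamma/(DK)$, which is less than $1$ because $\kappa\le D$. Let $U_1,\dots,U_K$ be independent and uniform on $(0,1)$, and set
$$v_i=\min\{1,\eta/U_i\},\qquad c_i=\underline c\,(1+\delta-\delta v_i).$$
These costs lie in $[\underline c,\bar c]$, and $\mathbb P(v_i\ge z)=\eta/z$ for $z\in[\eta,1]$.

*What a mechanism can buy.* At a given cost vector, let $x_i$ and $P_i$ be worker $i$'s expected number of tasks and expected total payment. Define
$$y_i=\frac{(1+\delta)x_i-P_i/\underline c}{\delta}.$$
His expected utility is $\delta\underline c\,(v_ix_i-y_i)$.

Fix the other costs. By weak truthfulness, $vx_i(v)-y_i(v)$ is convex in $v$ with subgradient $x_i(v)$, as in [13]. By individual rationality it is nonnegative at $v=\eta$. Thus
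$$y_i(v)\le vx_i(v)-\int_\eta^vx_i(z)\,dz .$$
The variable $v_i$ has density $\eta/z^2$ on $(\eta,1)$ and an atom of mass $\eta$ at $1$. Therefore
$$\mathbb E\,y_i\le\eta x_i(1)+\int_\eta^1\frac\eta z\,x_i(z)\,dz-\int_\eta^1\frac\eta z\,x_i(z)\,dz\le\eta T'.$$
Summing over the workers and using $\sum_iP_i\le B$ gives
$$(1+\delta)\,\mathbb E\sum_ix_i\le DT+\frac{\delta\gamma}{D}\,T'. \tag{6}$$

*What the benchmark buys.* Let $v_{(k)}$ be the $k$-th largest $v_i$, and let $U_{(k)}$ be the $k$-th smallest $U_i$. For $1\le r<K$, the variable $U_{(r+1)}$ has the Beta$(r+1,K-r)$ distribution, so $\mathbb E[1/U_{(r+1)}]=K/r$. Truncating $\eta/U_{(r+1)}$ at $1$ reduces its mean by at most
$$\int_1^\infty\mathbb P\big(U_{(2)}<\eta/z\big)\,dz\le\binom K2\eta^2\le\frac{\gamma^2}{2D^2}.$$
Since $\sum_jg_j=D$, it follows that
$$\sum_jg_j\,\mathbb E\,v_{(r_j+1)}\ge\frac{\kappa\gamma}D-\frac{\gamma^2}{2D}=\frac\gamma D\Big(1+\frac\gamma2\Big).$$
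Now $B_j\beta_{r_j+1}=g_jT/(1+\delta-\delta v_{(r_j+1)})$. Using $1/(1-z)\ge1+z$ for $z\in[0,1)$, we obtain
$$(1+\delta)\,\mathbb E\sum_jB_j\beta_{r_j+1}\ge DT+\frac{\delta\gamma}D\cdot\frac{1+\gamma/2}{1+\delta}\,T. \tag{7}$$

Subtract (6) from (7). The choice of $\delta$ gives $(1+\gamma/2)/(1+\delta)\ge1+\gamma/8$. Averaged over the costs, the regret is therefore at least
$$\frac{\delta\gamma}{(1+\delta)D}\Big(\frac{\gamma T}8-D-1\Big)\ge\frac{\delta\gamma^2T}{16D}-\gamma .$$
Some cost vector attains at least this average. ■

Call a rank vector *attainable* if, with $K$, the deadlines and the cost interval fixed, some truthful, individually rational, budget feasible mechanism has regret at most $o(B)$. The bound must hold uniformly over qualities, costs, budget shares and type sequences.

**Corollary 5.** *Assume $K>r_m$ throughout.*

1. *If $m\ge2$, the ranks $r_j=\tau_j$ are not attainable.*
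2. *For deadlines $1,\dots,D$ with $D\ge2$, consider ranks $r_d=\alpha d$ with $\alpha$ a positive integer. They are not attainable if $\alpha<H_D=\sum_{d\le D}1/d$. They are attainable if $\alpha\ge C'\ln D$, for an absolute constant $C'$.*
3. *Let $\varepsilon\in(0,1)$. Suppose $\tau_{j-1}\le\varepsilon\tau_j$ for all $j$, and $r_1\ge C\varepsilon^{-12}\ln r_m$. The ranks are attainable if $\kappa\le(1-\varepsilon)^2$, and are not attainable if $\kappa>1$.*
4. *For deadlines $\{1,D\}$, fixed $\varepsilon\in(0,1)$ and large $D$, the ranks $r_2=\lceil(1+\varepsilon)D\rceil$ and a suitable $r_1=O_\varepsilon(\log D)$ are attainable.*

**Proof:** In part 1, the first term of $\kappa$ equals $1$ and the others are positive, so Theorem 4 applies.

In part 2, $\kappa=H_D/\alpha$, which gives the negative statement. For large $C'$, the bound $\alpha\ge C'\ln D$ implies both $\alpha\ge9H_D$ and $\alpha\ge C\ln(\alpha D)$. This is condition (B).

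In part 3, $\sum_j\tau_j/r_j\le\kappa/(1-\varepsilon)$, so $\kappa\le(1-\varepsilon)^2$ implies (A). The negative statement is Theorem 4.

In part 4, take $r_1=\lceil C(4/\varepsilon)^{12}\ln r_2\rceil$, which is at most $r_2$ for large $D$. Then $1/r_1+D/r_2\le1-\varepsilon/4$, so (A) holds with $\varepsilon/4$. ■

Part 4 shows what is gained over treating every deadline as the longest one. The rank that prices the short tasks falls from $D$ to $O_\varepsilon(\log D)$, while the rank for the long tasks grows by a factor of only about $1+\varepsilon$.

## 5. CONCLUSION AND FUTURE WORK

We studied how far the guarantee of [8] extends to different deadlines with separate budgets. The inequality $\kappa\le1$ is necessary for sublinear regret. Provided that $r_1\ge C\ln r_m$, it is also sufficient up to a factor of $9$, even for deterministic mechanisms that are truthful at every step. For deadlines $1,\dots,D$, this determines the required inflation of the ranks as $\Theta(\log D)$.

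Three questions remain open: (a) whether the condition on $r_1$ can be removed; (b) whether the threshold is asymptotically $1$ for deadlines that are not widely separated; and (c) whether the crews can be evaluated in polynomial time. They do not depend on the budget and can be tabulated in advance, but our proof gives no small table.

## REFERENCES

[1] G. Aggarwal, A. Fiat, A. V. Goldberg, J. D. Hartline, N. Immorlica, and M. Sudan. Derandomization of auctions. *Games and Economic Behavior*, 72(1):1–11, 2011.

[2] N. Alon and J. H. Spencer. *The Probabilistic Method*, Chapter 5. Wiley, 4th edition, 2016.

[3] M. Babaioff, R. D. Kleinberg, and A. Slivkins. Truthful mechanisms with implicit payment computation. *Journal of the ACM*, 62(2), 2015.

[4] M. Babaioff, Y. Sharma, and A. Slivkins. Characterizing truthful multi-armed bandit mechanisms. In *ACM EC*, pages 79–88, 2009.

[5] S. Basu, R. Sen, S. Sanghavi, and S. Shakkottai. Blocking bandits. In *NeurIPS*, 2019.

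[6] O. Ben-Zwi, I. Newman, and G. Wolfovitz. Hats, auctions and derandomization. *Random Structures and Algorithms*, 46(3):478–493, 2015.

[7] S. Bhat, D. Padmanabhan, S. Jain, and Y. Narahari. A truthful mechanism with biparameter learning for online crowdsourcing. arXiv:1602.04032, 2016.

[8] A. Biswas, S. Jain, D. Mandal, and Y. Narahari. A truthful budget feasible multi-armed bandit mechanism for crowdsourcing time critical tasks. In *AAMAS*, 2015.

[9] Y. Chen, S. Feng, and S. Zhao. Contextual procurement auctions with bandit learning. arXiv:2607.05813, 2026.

[10] N. R. Devanur, J. D. Hartline, and Q. Yan. Envy freedom and prior-free mechanism design. *Journal of Economic Theory*, 156:103–143, 2015.

[11] N. R. Devanur and S. M. Kakade. The price of truthfulness for pay-per-click auctions. In *ACM EC*, pages 99–106, 2009.

[12] A. V. Goldberg, J. D. Hartline, A. R. Karlin, M. Saks, and A. Wright. Competitive auctions. *Games and Economic Behavior*, 55(2):242–269, 2006.

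[13] R. B. Myerson. Optimal auction design. *Mathematics of Operations Research*, 6(1):58–73, 1981.
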